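\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\one}{\bm{1}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The Optimal Approximation Ratio for Treatment Assignment under a Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An operator who evaluates a demand response program can send a signal to only $k$ of $n$ customers. In a linear model, the choice that minimizes the variance of the estimated effect maximizes a positive semidefinite quadratic form over binary vectors with $k$ ones. Without a budget, the best polynomial time approximation ratio for this problem is $2/\pi$. In this paper, we determine the best ratio for every fixed budget $\rho=k/n$. It equals
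\[
\kappa(\rho)=\frac{\varphi(\Phi^{-1}(\rho))^2}{\rho(1-\rho)},
\]
where $\varphi$ and $\Phi$ are the standard normal density and distribution function. We give a randomized polynomial time algorithm with ratio $(1-\varepsilon)\kappa(k/n)$ for every $k$ and every positive semidefinite form, and hence for arbitrary covariates. Conversely, the ratio $\kappa(\rho)+\varepsilon$ is NP-hard to achieve when $0.271\le\rho\le0.729$, and it is unachievable at every fixed $\rho$ under the randomized exponential time hypothesis. For small budgets $\kappa(\rho)\sim2\rho\log(1/\rho)$, which exceeds the ratio of order $\rho$ associated with dense subgraph methods by an unbounded factor.
\end{abstract}

\section{INTRODUCTION}

Demand response (DR) programs ask customers to change their consumption when the grid is under stress. To rely on such a program, an operator has to measure how much a DR signal changes consumption. Signals are costly and customers tire of them, so only $k$ of the $n$ customers can be treated. Consumption also depends on many covariates, and adjusting for them uses up information that could have gone to the treatment effect.

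Li and Zhang~\cite{LZ} posed the choice of the treated customers as an experimental design problem. They showed that the choice matters greatly in high dimension. With $n-1$ Gaussian covariates and $k$ proportional to $n$, a random assignment has bounded precision (inverse variance), while the best assignment has precision of order $n$. For general covariates, the best assignment is the solution of a nonconvex binary program.

This raises the question of how much of the optimal precision an operator can actually \emph{compute}. Li and Zhang treat the program as a dense $k$-subgraph problem and use the semidefinite rounding of~\cite{HYZ}, whose ratio is somewhat above $k/n$ (see also~\cite{FL}). That theory is designed for nonnegative edge weights. The weights in the design problem have both signs, and shifting them by a constant changes approximation ratios. The theory also makes no use of the convexity of the objective.

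In this paper we answer the question for arbitrary covariates. The answer is the function $\kappa$ in the abstract, some values of which are listed in Table~\ref{tab}. Our contributions are:
\begin{enumerate}
\item We give a polynomial time algorithm that meets the budget exactly and attains a fraction $(1-\varepsilon)\kappa(k/n)$ of the optimal precision. The guarantee is uniform in $k$ and holds for every positive semidefinite objective (Theorem~\ref{thm:alg}).
\item We show that this ratio cannot be improved. Doing so is NP-hard for budgets between about $27\%$ and $73\%$ (Theorem~\ref{thm:np}). At any fixed budget it would refute the randomized exponential time hypothesis (Theorem~\ref{thm:eth}).
\end{enumerate}

\begin{table}[!ht]
\renewcommand{\arraystretch}{1.3}
\caption{The optimal ratio. Note that $\kappa(1-\rho)=\kappa(\rho)$.}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|c|c|}
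\hline
$\rho=k/n$ & $1/100$ & $1/20$ & $1/10$ & $1/5$ & $1/3$ & $1/2$\\
\hline
$\kappa(\rho)$ & 0.072 & 0.224 & 0.342 & 0.490 & 0.595 & 0.637\\
\hline
\end{tabular}
\end{table}

The closest earlier results concern the problem without a budget, which is known as the little Grothendieck problem. Nesterov~\cite{Nesterov} obtained the ratio $2/\pi$, Bhat et al.~\cite{Bhat} applied it to treatment assignment, and Bri\"et, Regev and Saket~\cite{BRS} proved that a better ratio is NP-hard. Cardinality constraints have been studied for constraint satisfaction problems, notably by Raghavendra and Tan~\cite{RT}. Quadratic maximization over general symmetric convex bodies has been studied up to constant factors in~\cite{BLN}. We know of no earlier tight ratio for the budgeted problem at any value of $k/n$.

Our algorithm borrows two ideas. One is to analyze a rounding through its linear part in Gaussian space~\cite{Rietz,AN}. The other is to reduce correlations by conditioning~\cite{BaRaSt,RT,BKS}. The difficulty created by a budget is that the relaxation gives different users different treatment probabilities. A rounding that preserves these probabilities loses too much covariance at users whose probability is near $0$ or $1$. A rounding that ignores them loses the value that the probabilities carry. We show that one particular mixture of the two loses nothing beyond $\kappa(\rho)$. The reason is that the Gaussian isoperimetric function is convex as a function of the Bernoulli standard deviation.

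For the lower bounds, Theorem~\ref{thm:np} adapts the reduction of~\cite{GRSW,BRS} to a biased cube. Theorem~\ref{thm:eth} starts from the hardness of optimizing over product states~\cite{ABDFS,HM}, which was applied to the geometry of subspaces in~\cite{BBHKSZ}. We combine it with normal approximation for Gaussian polynomials~\cite{NuP,NP}.

Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:alg} presents and analyzes the algorithm, and Section~\ref{sec:hard} proves the matching lower bounds. Section~\ref{sec:concl} closes with open questions. The longer proofs of lemmas are in the appendix.

\section{PRELIMINARIES AND PROBLEM FORMULATION}\label{sec:prelim}

We use the model of~\cite{LZ}. User $i$ has a treatment indicator $x_i\in\{0,1\}$, a covariate vector $\bm z_i\in\R^p$ whose last entry is $1$, and consumption
\begin{equation}
y_i=\beta x_i+\bm\gamma^\top\bm z_i+e_i,
\end{equation}
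where the errors $e_i$ are uncorrelated with mean zero and unit variance. Let $\bm Z$ be the matrix with rows $\bm z_i^\top$, and let $\bm P$ project onto the orthogonal complement of its column space. The least squares estimate of $\beta$ has precision $\bm x^\top\bm P\bm x$. We make no distributional assumption on $\bm Z$.

More generally, let $\bm A$ be any rational positive semidefinite matrix, let $1\le k<n$, and put $\rho=k/n$. We study
\begin{equation}\label{eq:prob}
\OPT=\max_{\bm x\in\mathcal X_k}Q(\bm x),\qquad Q(\bm x)=\bm x^\top\bm A\bm x,\qquad
\mathcal X_k=\{\bm x\in\{0,1\}^n:\one^\top\bm x=k\}.
\end{equation}
An algorithm has \emph{ratio} $r$ if it always returns $\bm x\in\mathcal X_k$ and $\E Q(\bm x)\ge r\,\OPT$.

\emph{In all proofs we assume $\rho\le1/2$.} This loses nothing. If $\bm x\in\mathcal X_k$ and $\bm x'=\one-\bm x$, then $\bm x=\bm C\bm x'$ with $\bm C=\one\one^\top/(n-k)-\bm I$. So we may replace $(\bm A,k)$ by $(\bm C^\top\bm A\bm C,n-k)$. When $\bm A=\bm P$ the matrix is unchanged, since $\bm P\one=\bm0$.

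Throughout, $G$ is a standard normal variable. For $0<\alpha<1$ define
\begin{equation}
\tau(\alpha)=\Phi^{-1}(1-\alpha),\qquad J(\alpha)=\varphi(\tau(\alpha)),\qquad \sigma(\alpha)=\sqrt{\alpha(1-\alpha)},
\end{equation}
and let $J$ and $\sigma$ vanish at $0$ and $1$. Direct calculation gives $J'=\tau$, $J''=-1/J$, and
\begin{equation}\label{eq:J}
J(\alpha)=\E\big[G\,1\{G\ge\tau(\alpha)\}\big]=\alpha\tau(\alpha)+\E(G-\tau(\alpha))_+ .
\end{equation}
Thus $\kappa(\rho)=J(\rho)^2/\sigma(\rho)^2$ is the squared correlation between $G$ and $1\{G\ge\tau(\rho)\}$. Statisticians know it as the efficiency that remains after a normal variable is dichotomized~\cite{Cohen}. As $\rho\to0$, Mills' ratio gives $J(\rho)\sim\rho\tau(\rho)$ and $\kappa(\rho)\sim2\rho\log(1/\rho)$.

\section{A TRACTABLE ASSIGNMENT}\label{sec:alg}

We begin with the main result of the paper.

\begin{theorem}\label{thm:alg}
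For every $\varepsilon\in(0,1)$ there is an integer $T=T(\varepsilon)$ with the following property. For all $n$, $k$ and $\bm A\succeq0$, Algorithm~\ref{alg:main} returns an assignment $\bm x\in\mathcal X_k$ and an upper bound $W^*\ge\OPT$ such that
\begin{equation}
\E Q(\bm x)\ge(1-\varepsilon)\,\kappa(k/n)\,W^*.
\end{equation}
Its running time is $n^{O(T)}$ times a polynomial in the input length. There is also $\rho_0(\varepsilon)>0$ such that $T=1$ suffices whenever $k/n\le\rho_0(\varepsilon)$.
\end{theorem}

Since $Q(\bm x)\le\OPT$, each run has $Q(\bm x)\ge(1-2\varepsilon)\kappa(\rho)\OPT$ with probability at least $\varepsilon\kappa(\rho)$. For $\varepsilon<1/2$, polynomially many runs therefore give, with high probability, a design whose variance is within a factor $1/((1-2\varepsilon)\kappa(\rho))$ of the minimum.

The semidefinite relaxation in~\cite{LZ} cannot play the role of $W^*$. To see this, let $\bm P=\bm v\bm v^\top/n$ for a balanced vector $\bm v\in\{\pm1\}^n$. Then $\OPT=\rho^2n$. That relaxation admits mean $\rho\one$ and covariance $\rho(1-\rho)\bm v\bm v^\top$, which have value $\rho(1-\rho)n$. So it certifies no ratio above $\rho/(1-\rho)$.

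We first explain how to round a pair of first and second moments, and then how to find a good pair.

\subsection{Rounding}

Put
\begin{equation}\label{eq:t}
s=\sqrt{\kappa(\rho)},\qquad t=\frac{(1-2\rho)J(\rho)}{2\rho(1-\rho)\tau(\rho)},
\end{equation}
with the limiting value $t=2/\pi$ at $\rho=1/2$. The analysis rests on the following inequality.

\begin{lemma}\label{lem:key}
We have $t\ge s^2$, and $c_0\le t\le1-c_0$ for an absolute constant $c_0>0$. Moreover,
\begin{equation}\label{eq:key}
tJ(\alpha)+(1-t)J(\rho)\ge s\,\sigma(\alpha)\qquad\text{for all }\alpha\in[0,1].
\end{equation}
\end{lemma}

\begin{proof}
Both $J$ and $\sigma$ are symmetric about $1/2$. Hence $J=F(\sigma)$ for a continuous function $F$ on $[0,1/2]$ with $F(0)=0$. We show that $F$ is strictly convex.

For $0<\alpha<1/2$, write $\tau=\tau(\alpha)>0$ and $a=1-2\alpha=\Pr\{|G|\le\tau\}$. Since $J'=\tau$ and $\sigma'=a/\sqrt{1-a^2}$,
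\begin{equation}
F'(\sigma(\alpha))=\frac{\tau\sqrt{1-a^2}}{a},\qquad
\frac{d}{d\tau}\log\frac{\tau\sqrt{1-a^2}}{a}=\frac1\tau-\frac{2\varphi(\tau)}{a(1-a^2)} .
\end{equation}
Clearly $a<2\varphi(0)\tau$. Also $a^2\ge1-e^{-\tau^2/2}$, because these are the Gaussian measures of the square $[-\tau,\tau]^2$ and its inscribed disk. Thus $a(1-a^2)<2\tau\varphi(\tau)$, and the logarithmic derivative is negative. As $\sigma$ decreases with $\tau$, the derivative $F'$ is strictly increasing. Its limit at $1/2$ is $\sqrt{\pi/2}$.

By~\eqref{eq:t}, $F'(\sigma(\rho))=s/t$. The tangent line at this point gives
\[
J(\alpha)\ge J(\rho)+\frac st\big(\sigma(\alpha)-\sigma(\rho)\big).
\]
Multiplying by $t$ and using $s\sigma(\rho)=J(\rho)$ proves~\eqref{eq:key}.

Strict convexity and $F(0)=0$ give $F'(\sigma(\rho))>J(\rho)/\sigma(\rho)=s$, so $0<t<1$. The function $t$ is continuous on $(0,1/2]$ and tends to $1/2$ as $\rho\to0$, which gives $c_0$. Finally, taking $\alpha=\rho<1/2$, we have $t/s^2=a/(2\tau\varphi(\tau))\ge1$. At $\rho=1/2$ we have $t=s^2$.
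\end{proof}

Call a vector $\bm\mu$ and a symmetric matrix $\bm X$ an \emph{admissible pair} if
\begin{equation}\label{eq:adm}
\bm\Sigma:=\bm X-\bm\mu\bm\mu^\top\succeq0,\qquad X_{ii}=\mu_i,\qquad X_{ij}\ge0,\qquad\one^\top\bm\mu=k,\qquad\bm X\one=k\bm\mu .
\end{equation}
Then $0\le\mu_i\le1$ and $\Sigma_{ii}=\sigma(\mu_i)^2$. The \emph{value} and the \emph{correlation} of the pair are
\begin{equation}
W=\tr(\bm A\bm X),\qquad D=\frac1{k^2}\sum_{i,j}|\Sigma_{ij}| .
\end{equation}
Since $|\Sigma_{ij}|\le X_{ij}+\mu_i\mu_j$, we always have $D\le2$. Algorithm~\ref{alg:round} rounds an admissible pair, and Proposition~\ref{prop:round} states its performance.

\begin{algorithm}
\KwIn{$\bm A$, $k\le n/2$, and an admissible pair $(\bm\mu,\bm X)$.}
\KwOut{An assignment in $\mathcal X_k$.}
Draw $\bm g\sim N(\bm0,\bm\Sigma)$. Set $\bm\xi^0=\bm g$ and $\bm\xi^1=\bm g+\bm\mu/\sqrt t$.\\
For $b=0,1$, let $\bm x^b$ treat the users with the $k$ largest entries of $\bm A\bm\xi^b$.\\
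Draw $\bm x^2$ uniformly from $\mathcal X_k$.\\
Return whichever of $\bm x^0,\bm x^1,\bm x^2$ has the largest value of $Q$.
\caption{Rounding an admissible pair.}\label{alg:round}
\end{algorithm}

\begin{proposition}\label{prop:round}
For each $\lambda\in(0,1)$ there is a function $B_\lambda:(0,1/2]\to[0,1/c_0]$, with $B_\lambda(\rho)\to0$ as $\rho\to0$, such that the expected value $R$ of the output of Algorithm~\ref{alg:round} satisfies
\begin{equation}\label{eq:round}
\lambda^2\kappa(\rho)\,W\le\big(1+5B_\lambda(\rho)\sqrt D\big)^2R .
\end{equation}
\end{proposition}

To prove this, we compare $\bm x^0$ and $\bm x^1$ with two fractional assignments that appear only in the analysis. They are supplied by Lemma~\ref{lem:frac}. They meet the budget only on average, and Lemma~\ref{lem:repair} bounds the resulting error.

\begin{lemma}\label{lem:frac}
For each $\lambda\in(0,1)$ there is a function $B_\lambda$ as in Proposition~\ref{prop:round} such that, for every admissible pair, there are functions $\bm w^0,\bm w^1$ of $\bm g$ with values in $[0,1]^n$ satisfying
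\begin{gather}
\E\bm w^0=\rho\one,\qquad\E\bm w^1=\bm\mu,\label{eq:w1}\\
(1-t)\E[\bm w^0\bm g^\top]+t\E[\bm w^1\bm g^\top]=\lambda s\bm\Sigma,\label{eq:w2}\\
\Var(\one^\top\bm w^b)\le B_\lambda(\rho)^2k^2D,\qquad b=0,1.\label{eq:w3}
\end{gather}
\end{lemma}

\begin{proof}
For $0<\alpha<1$, define the smoothed threshold
\[
f_\alpha(u)=\Pr\{\lambda u+\sqrt{1-\lambda^2}\,G'\ge\tau(\alpha)\},
\]
where $G'$ is an independent standard normal variable. Then $\E f_\alpha(G)=\alpha$, and $\E[Gf_\alpha(G)]=\lambda J(\alpha)$ by~\eqref{eq:J}. Write the standard deviation of $f_\alpha(G)$ as $r(\alpha)\sigma(\alpha)$. Then $r(\alpha)=r(1-\alpha)\le1$. If $G_1,G_2$ are standard normal with correlation $\lambda^2$, then as $\alpha\to0$,
\[
\E f_\alpha(G)^2=\Pr\{G_1,G_2\ge\tau(\alpha)\}\le1-\Phi\Big(\tau(\alpha)\sqrt{2/(1+\lambda^2)}\Big)=o(\alpha).
\]
So $r(\alpha)\to0$ as $\alpha$ tends to $0$ or $1$.

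Put $\sigma_i=\sigma(\mu_i)$, $\alpha_i^0=\rho$ and $\alpha_i^1=\mu_i$. If $\sigma_i=0$, set $w_i^b=\alpha_i^b$. Row $i$ then vanishes on both sides of~\eqref{eq:w2}. Otherwise set
\begin{equation}
\theta_i=\frac{s\sigma_i}{tJ(\mu_i)+(1-t)J(\rho)},\qquad
w_i^b=(1-\theta_i)\alpha_i^b+\theta_if_{\alpha_i^b}(g_i/\sigma_i).
\end{equation}
Inequality~\eqref{eq:key} says exactly that $\theta_i\le1$. Hence $w_i^b\in[0,1]$, and~\eqref{eq:w1} holds. Since $\E[g_j\mid g_i]=\Sigma_{ij}g_i/\sigma_i^2$, we have
\[
\E[w_i^bg_j]=\theta_i\lambda J(\alpha_i^b)\Sigma_{ij}/\sigma_i .
\]
Averaging over $b$ with weights $1-t$ and $t$ gives~\eqref{eq:w2}.

The absolute correlation between functions of two jointly normal variables is at most that between the variables, as one sees from the Hermite expansion. Therefore
\[
|\Cov(w_i^b,w_j^b)|\le|\Sigma_{ij}|\,\frac{\sd(w_i^b)}{\sigma_i}\,\frac{\sd(w_j^b)}{\sigma_j}
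\]
whenever $\sigma_i\sigma_j>0$. From the definition of $\theta_i$,
\[
\frac{\sd(w_i^0)}{\sigma_i}\le\frac{r(\rho)}{c_0},\qquad
\frac{\sd(w_i^1)}{\sigma_i}=\theta_ir(\mu_i)\le\sup_{0<\alpha<1}r(\alpha)\min\Big\{1,\frac{s}{c_0J(\alpha)}\Big\}.
\]
Let $B_\lambda(\rho)$ be the larger of the two bounds. Then~\eqref{eq:w3} holds and $B_\lambda\le1/c_0$. The first bound tends to $0$ with $\rho$. So does the second, because $r$ is small near $0$ and $1$, $J$ is bounded below elsewhere, and $s\to0$.
\end{proof}

For $\bm c\in\R^n$, let $h(\bm c)=\max_{\bm x\in\mathcal X_k}\bm x^\top\bm c$ and $\bar h(\bm c)=\rho\one^\top\bm c$. The latter is the average of $\bm x^\top\bm c$ over $\mathcal X_k$, so $h\ge\bar h$.

\begin{lemma}\label{lem:repair}
If $\bm w\in[0,1]^n$ and $\one^\top\bm w=(1+\Delta)k$, then
\[
\bm w^\top\bm c\le h(\bm c)+|\Delta|\big(h(\bm c)-\bar h(\bm c)+|\bar h(\bm c)|\big).
\]
\end{lemma}

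\begin{proof}
Let $\bm c'=\bm c-(\one^\top\bm c/n)\one$, so that $h(\bm c')=h(\bm c)-\bar h(\bm c)\ge0$. The convex hull of $\mathcal X_k$ consists of the points of $[0,1]^n$ with sum $k$. If $\Delta\ge0$, it contains $\bm w/(1+\Delta)$. If $\Delta<0$, it contains $\one-(\one-\bm w)/a$, where $a=1+|\Delta|k/(n-k)\le1+|\Delta|$. Since $\one^\top\bm c'=0$, both cases give $\bm w^\top\bm c'\le(1+|\Delta|)h(\bm c')$. Now use $\bm w^\top\bm c=\bm w^\top\bm c'+(1+\Delta)\bar h(\bm c)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
Let $\bm c^b=\bm A\bm\xi^b$ and $q_b=\E Q(\bm\xi^b)$. Then
\[
q_0=\tr(\bm A\bm\Sigma),\qquad q_1=q_0+Q(\bm\mu)/t,\qquad(1-t)q_0+tq_1=W .
\]
We have $\E Q(\bm x^b)\le R$, and $Q(\rho\one)\le\E Q(\bm x^2)\le R$ by convexity. The Cauchy--Schwarz inequality for the form $\bm A$ then gives
\begin{equation}\label{eq:cs}
\E h(\bm c^b)=\E[(\bm x^b)^\top\bm A\bm\xi^b]\le\sqrt{Rq_b},\qquad\E\bar h(\bm c^b)^2\le Rq_b .
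\end{equation}

Next we bound the second moment of
\[
H_b=h(\bm c^b)-\bar h(\bm c^b)=\max_{\bm x\in\mathcal X_k}(\bm x-\rho\one)^\top\bm A\bm\xi^b\ge0 .
\]
By~\eqref{eq:cs}, $\E H_b\le2\sqrt{Rq_b}$. As a function of the standard Gaussian vector that generates $\bm g$, each $H_b$ is Lipschitz with constant $\Lambda=\max_{\bm x}\|\bm\Sigma^{1/2}\bm A(\bm x-\rho\one)\|$. Moreover, $H_0$ dominates the positive part of an $N(0,\Lambda^2)$ variable, and $\E\bar h(\bm c^0)=0$. Hence
\[
\Lambda/\sqrt{2\pi}\le\E H_0\le\sqrt{Rq_0}\le\sqrt{Rq_b}.
\]
The Gaussian Poincar\'e inequality gives $\Var H_b\le\Lambda^2$, so $\E H_b^2\le(4+2\pi)Rq_b\le16Rq_b$.

Apply Lemma~\ref{lem:repair} to $\bm w^b$ and $\bm c^b$. By~\eqref{eq:w1} and~\eqref{eq:w3}, the relative budget error satisfies $\E\Delta^2\le B_\lambda(\rho)^2D$. The bounds above and Cauchy--Schwarz yield
\begin{equation}\label{eq:branch}
\E[(\bm w^b)^\top\bm c^b]\le\big(1+5B_\lambda(\rho)\sqrt D\big)\sqrt{Rq_b}.
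\end{equation}
Finally,
\begin{align*}
\lambda sW&\overset{(a)}{\le}\lambda s\tr(\bm A\bm\Sigma)+\sqrt t\,Q(\bm\mu)\\
&\overset{(b)}{=}(1-t)\E[(\bm w^0)^\top\bm c^0]+t\E[(\bm w^1)^\top\bm c^1]\\
&\overset{(c)}{\le}\big(1+5B_\lambda(\rho)\sqrt D\big)\sqrt{RW},
\end{align*}
where $(a)$ uses $t\ge s^2$, $(b)$ uses~\eqref{eq:w1} and~\eqref{eq:w2}, and $(c)$ uses~\eqref{eq:branch} and the concavity of the square root. This proves~\eqref{eq:round}.
\end{proof}

\subsection{Achievability of the Ratio}

It remains to find an admissible pair with large value and small correlation. We use a semidefinite program with one variable $m_S$ for each set $S$ of at most $T+1$ users. The variable represents the probability that everyone in $S$ is treated.
\begin{equation}\label{eq:sdp}
\begin{aligned}
&\text{maximize}&&\textstyle\sum_{i,j}A_{ij}m_{\{i,j\}}\\
&\text{subject to}&&m_\emptyset=1,\\
&&&0\le m_{S\cup\{i\}}\le m_S\ \text{ for all }i,\quad\textstyle\sum_{i=1}^nm_{S\cup\{i\}}=km_S,&&|S|\le T,\\
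&&&\begin{bmatrix}m_S&(m_{S\cup\{j\}})_j\\(m_{S\cup\{i\}})_i&(m_{S\cup\{i,j\}})_{i,j}\end{bmatrix}\succeq0,&&|S|\le T-1.
\end{aligned}
\end{equation}
Each $\bm x\in\mathcal X_k$ gives the feasible point $m_S=\prod_{i\in S}x_i$, so the optimal value $W^*$ is at least $\OPT$.\footnote{As is customary, we treat semidefinite solutions and Gaussian samples as exact. The ellipsoid method meets the linear constraints exactly and the matrix inequalities up to an exponentially small error. Mixing in a small multiple of the moments of the uniform distribution on $\mathcal X_k$ removes this error, because the linear constraints already force all null vectors of that distribution's matrices.} When $m_S>0$, define the conditional moments
\[
\mu_i^S=m_{S\cup\{i\}}/m_S\quad(|S|\le T),\qquad X^S_{ij}=m_{S\cup\{i,j\}}/m_S\quad(|S|\le T-1).
\]
For $|S|\le T-1$, the constraints and a Schur complement show that $(\bm\mu^S,\bm X^S)$ is admissible. Denote its value and correlation by $W(S)$ and $D(S)$.

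\begin{algorithm}
\KwIn{$\bm A$, $k$ and $T$. If $k>n/2$, work with complements as in Section~\ref{sec:prelim}.}
\KwOut{An assignment in $\mathcal X_k$ and an upper bound on $\OPT$.}
Solve~\eqref{eq:sdp}.\\
For each $S$ with $|S|\le T-1$ and $m_S>0$, run Algorithm~\ref{alg:round} on $(\bm\mu^S,\bm X^S)$.\\
Return the best assignment found, together with $W^*$.
\caption{Treatment assignment under a budget.}\label{alg:main}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Define random sets $S_0,\dots,S_T$ by $S_0=\emptyset$ and $S_{j+1}=S_j\cup\{i\}$, where $i$ is drawn from the probability vector $\bm\nu_j=\bm\mu^{S_j}/k$. All these sets have $m_{S_j}>0$. If $|S|+|U|\le T$ and $m_S>0$, the linear constraints give
\[
\sum_{i:\,\mu^S_i>0}\frac{\mu_i^S}{k}\cdot\frac{m_{S\cup\{i\}\cup U}}{m_{S\cup\{i\}}}=\frac{m_{S\cup U}}{m_S}.
\]
Hence $(\bm\nu_j)_{j\le T}$ and $(\bm X^{S_j})_{j\le T-1}$ are martingales. In particular, $\E W(S_j)=W^*$ for $j\le T-1$.

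Let $\Psi_j$ be the Kullback--Leibler divergence of $\bm\nu_j$ from the uniform distribution on users. The entries of $\bm\nu_j$ are at most $1/k$, so $0\le\Psi_j\le\log(1/\rho)$. Furthermore,
\[
\E[\Psi_{j+1}-\Psi_j\mid S_j]\overset{(a)}{=}\E[\mathrm{KL}(\bm\nu_{j+1}\|\bm\nu_j)\mid S_j]
\overset{(b)}{\ge}\tfrac12\big(\E[\|\bm\nu_{j+1}-\bm\nu_j\|_1\mid S_j]\big)^2\overset{(c)}{=}\tfrac12D(S_j)^2 .
\]
Here $(a)$ is the martingale property, $(b)$ combines the inequalities of Pinsker and Jensen, and $(c)$ follows from $\mu_i^S(\mu_l^{S\cup\{i\}}-\mu_l^S)=X^S_{il}-\mu_i^S\mu_l^S$. Summing over $j$, we find $j\le T-1$ with
\[
\E D(S_j)\le\bar D:=\min\Big\{2,\sqrt{2\log(1/\rho)/T}\Big\}.
\]

The expected value $\E Q(\bm x)$ of the final output is at least that of each individual rounding. Apply~\eqref{eq:round} to the pair indexed by $S_j$ and average. Since $(1+5B_\lambda\sqrt D)^2$ is concave and increasing in $D$,
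\begin{equation}
\lambda^2\kappa(\rho)W^*\le\big(1+5B_\lambda(\rho)\sqrt{\bar D}\big)^2\,\E Q(\bm x).
\end{equation}
Take $\lambda=1-\varepsilon/4$. Choose $\rho_0$ so that $5\sqrt2B_\lambda(\rho)\le\varepsilon/4$ for $\rho\le\rho_0$. Then choose $T$ so that $5c_0^{-1}(2\log(1/\rho_0)/T)^{1/4}\le\varepsilon/4$. Now $5B_\lambda(\rho)\sqrt{\bar D}\le\varepsilon/4$ for every $\rho$, and for $\rho\le\rho_0$ this already holds with $T=1$. The theorem follows from $(1-\varepsilon/4)^2/(1+\varepsilon/4)^2\ge1-\varepsilon$.
\end{proof}

\section{OPTIMALITY OF THE RATIO}\label{sec:hard}

We now show that $\kappa(\rho)$ cannot be improved, even when $\bm A=\bm P$ comes from a covariate matrix. If the intercept were the only covariate, every assignment would have precision $n\sigma(\rho)^2$. Further covariates can only lower it. We therefore define the optimal efficiency
\begin{equation}
\eff(\bm Z)=\frac{\max_{\bm x\in\mathcal X_k}\bm x^\top\bm P\bm x}{n\sigma(\rho)^2}\in[0,1].
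\end{equation}
Let $\rho_*\approx0.2703$ be the solution of $J(\rho)=2\rho\tau(\rho)$ in $[1-\Phi(1),1/2]$. Its uniqueness is shown in the proof below.

\begin{theorem}\label{thm:np}
Fix a rational $\rho\in[\rho_*,1-\rho_*]$ and $0<\varepsilon<1-\kappa(\rho)$. Given a rational covariate matrix $\bm Z$ and the budget $k=\rho n$, it is NP-hard to distinguish $\eff(\bm Z)=1$ from $\eff(\bm Z)\le\kappa(\rho)+\varepsilon$.
\end{theorem}

The randomized exponential time hypothesis implies that no bounded error algorithm decides 3-SAT formulas with $\ell$ clauses in time $2^{o(\ell)}$~\cite{IPZ}. Under this stronger assumption, the lower bound extends to all budgets.

\begin{theorem}\label{thm:eth}
Fix a rational $\rho\in(0,1)$ and $0<\varepsilon<(1-\kappa(\rho))/2$. Suppose that a randomized polynomial time algorithm distinguishes $\eff(\bm Z)\ge1-\varepsilon$ from $\eff(\bm Z)\le\kappa(\rho)+\varepsilon$ on instances with $k=\rho n$ and $p\ge n-n^\varepsilon$. Then 3-SAT can be decided in randomized time $2^{\sqrt\ell\,\mathrm{polylog}(\ell)}$.
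\end{theorem}

An algorithm with a constant ratio above $\kappa(\rho)$, repeated a constant number of times, would distinguish these cases for small $\varepsilon$. Thus both theorems match Theorem~\ref{thm:alg}.

The threshold has a simple meaning in the setting of~\cite{LZ}. For Gaussian covariates with $p=n-1$, the range of $\bm P$ is spanned by a centered Gaussian vector. The law of large numbers and~\eqref{eq:J} then give $\eff(\bm Z)\to\kappa(\rho)$. So it is hard to tell covariates that cost almost no precision from covariates that cost as much as in this extreme Gaussian case.

Both reductions construct a nonzero subspace $\mathcal H\subseteq\one^\perp$ with a rational spanning set. Gaussian elimination then gives a covariate matrix whose columns form a basis of $\mathcal H^\perp$ and whose last column is $\one$. For this matrix $\bm P$ projects onto $\mathcal H$. Writing $\langle\cdot\rangle$ for the average over users, we have
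\begin{equation}\label{eq:dual}
\sigma(\rho)\sqrt{\eff(\bm Z)}=\max\big\{\langle xf\rangle:\bm x\in\mathcal X_k,\ \bm f\in\mathcal H,\ \langle f^2\rangle=1\big\}.
\end{equation}
We bound the right side by comparing $\bm f$ with a normal variable. Let $d_W(Y,Y')$ be the supremum of $|\E\phi(Y)-\E\phi(Y')|$ over $1$-Lipschitz functions $\phi$.

\begin{lemma}\label{lem:wass}
Let $\xi\in[0,1]$ and $Y$ be jointly distributed, with $\E\xi=\alpha$ and $\E|Y|<\infty$. For every $a\ge0$,
\[
\E[\xi Y]\le aJ(\alpha)+d_W(Y,aG).
\]
\end{lemma}

\begin{proof}
The cases $\alpha\in\{0,1\}$ are immediate. Otherwise take expectations in $\xi Y\le a\tau(\alpha)\xi+(Y-a\tau(\alpha))_+$ and use~\eqref{eq:J}.
\end{proof}

\subsection{Intermediate Budgets}

The next lemma restates the decoding argument of~\cite{GRSW,BRS}. For completeness, it is proved in the appendix.

\begin{lemma}\label{lem:lc}
For every $\eta\in(0,1)$ there is an integer $L$ for which the following is NP-hard. Given a finite set $V$ and a rational subspace $\mathcal A\subseteq(\R^L)^V$, distinguish between two cases.
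\begin{itemize}
\item Yes: for some $(\bm a_v)_{v\in V}\in\mathcal A$, every $\bm a_v$ is a standard basis vector.
\item No: for every $(\bm a_v)_{v\in V}\in\mathcal A$, fewer than $\eta|V|$ indices $v$ satisfy both $\|\bm a_v\|_\infty\ge\eta$ and $\|\bm a_v\|_2\le1/\eta$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Write $\rho=q'/q$ with integers $q',q$, and take an instance from Lemma~\ref{lem:lc}. The users are the pairs $(v,\bm\omega)\in V\times\{1,\dots,q\}^L$. For uniform $\bm\omega$, the variables
\[
\chi_i(\bm\omega)=(1\{\omega_i\le q'\}-\rho)/\sigma(\rho)
\]
are independent with mean zero and unit variance. Let $\mathcal H$ consist of the functions
\[
f(v,\bm\omega)=\sum_{i=1}^La_v(i)\chi_i(\bm\omega),\qquad(\bm a_v)_v\in\mathcal A .
\]
Then $\langle f\rangle=0$ and $\langle f^2\rangle=\E_v\|\bm a_v\|_2^2$, where $v$ is uniform. Multiplying by $\sigma(\rho)$ gives a rational spanning set.

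In the yes case, take $f$ from the standard basis vectors. Then $x=\rho+\sigma(\rho)f$ belongs to $\mathcal X_k$, and $\eff(\bm Z)=1$ by~\eqref{eq:dual}.

In the no case, take $\bm x\in\mathcal X_k$ and $f\in\mathcal H$ with $\langle f^2\rangle=1$. Let $\alpha_v$ be the fraction of treated users among those with first coordinate $v$, so that $\E_v\alpha_v=\rho$. The Wasserstein central limit theorem~\cite{CGS} states that $d_W(\sum_iY_i,G)\le C\sum_i\E|Y_i|^3$ for independent centered variables with total variance one, where $C$ is absolute. By scaling,
\[
d_W\big(f(v,\cdot),\|\bm a_v\|_2G\big)\le C_\rho\|\bm a_v\|_\infty .
\]
Lemma~\ref{lem:wass} and Cauchy--Schwarz now give
\begin{equation}\label{eq:sound}
\langle xf\rangle\le\sqrt{\E_vJ(\alpha_v)^2}+C_\rho\E_v\|\bm a_v\|_\infty .
\end{equation}
Indices with $\|\bm a_v\|_\infty<\eta$ contribute at most $\eta$ to the last expectation. So do those with $\|\bm a_v\|_2>1/\eta$, since for them $\|\bm a_v\|_\infty\le\eta\|\bm a_v\|_2^2$. The other indices have density below $\eta$ and contribute at most $\sqrt\eta$ by Cauchy--Schwarz. The last term of~\eqref{eq:sound} is therefore at most $3C_\rho\sqrt\eta$.

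We claim that the tangent to $J^2$ at $\rho$ lies above $J^2$ on $[0,1]$. Put $\alpha_1=1-\Phi(1)$. Since $(J^2)''=2(\tau^2-1)$, the function $J^2$ is concave on $[\alpha_1,1-\alpha_1]$ and convex on the two remaining intervals. For $\rho\in[\alpha_1,1/2]$, the tangent thus dominates $J^2$ on the middle interval. It dominates on the outer intervals as well if it is nonnegative at $0$ and $1$. Its slope is nonnegative, and its value at $0$ is
\[
J(\rho)\big(J(\rho)-2\rho\tau(\rho)\big).
\]
This value has derivative $-\rho(J^2)''(\rho)>0$ on $(\alpha_1,1/2]$. It is negative at $\alpha_1$ and positive at $1/2$. So $\rho_*$ is unique, and the claim holds for $\rho_*\le\rho\le1/2$.

Consequently $\E_vJ(\alpha_v)^2\le J(\rho)^2$. By~\eqref{eq:dual} and~\eqref{eq:sound}, $\eff(\bm Z)\le\kappa(\rho)+\varepsilon$ once $\eta$ is small.
\end{proof}

\subsection{Arbitrary Budgets}

Below $\rho_*$ the preceding bound fails, since an assignment may gain by spending its whole budget on a few indices $v$. We therefore build a subspace in which, in the no case, every vector is nearly Gaussian over the whole population. This takes two lemmas, both proved in the appendix.

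Tensors carry the Euclidean norm. For a symmetric tensor $U$ of order $r\ge2$ over $\R^N$, let $\|U\|_\flat$ be the largest operator norm of $U$ viewed as an $N^j\times N^{r-j}$ matrix, over $1\le j<r$.

\begin{lemma}\label{lem:tensor}
Fix $\delta\in(0,1)$ and $K\ge2$. A 3-SAT formula with $\ell$ clauses determines an integer $N\le2^{\sqrt\ell\,\mathrm{polylog}(\ell)}$ and spaces $\mathcal V_r$ of symmetric tensors of order $r$ over $\R^N$, for $2\le r\le K$, with the following properties.
\begin{itemize}
\item If the formula is satisfiable, there is a unit vector $\bm u$ with $\bm u^{\otimes r}\in\mathcal V_r$ for all $r$.
\item Otherwise, $\|U\|_\flat\le2\sqrt\delta\,\|U\|$ for all $r$ and all $U\in\mathcal V_r$.
\end{itemize}
For any fixed $c$, orthonormal bases of these spaces can be computed to accuracy $N^{-c}$ in time $2^{\sqrt\ell\,\mathrm{polylog}(\ell)}$.
\end{lemma}

Let $\bm g$ now be a standard Gaussian vector in $\R^N$, and let $\mathrm{He}_r$ be the $r$th monic Hermite polynomial. Let $U\mapsto\mathcal I_r[U]$ be the linear map from symmetric tensors to polynomials with
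\[
\mathcal I_r[\bm u^{\otimes r}](\bm g)=\mathrm{He}_r(\bm u^\top\bm g)/\sqrt{r!}\qquad\text{for }\|\bm u\|=1 .
\]
These maps are isometries into $L^2$, and their ranges are mutually orthogonal~\cite{NP}. In particular, $\E\mathcal I_r[U]=0$ for $r\ge1$.

\begin{lemma}\label{lem:chaos}
Let $f=\sum_{r=2}^K\mathcal I_r[U_r]$ with $\E f(\bm g)^2=1$. Then $d_W(f(\bm g),G)\le C_K\max_r\|U_r\|_\flat$, where $C_K$ depends only on $K$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
Fix a small $\eta>0$. Constants in $O(\eta)$ depend only on $\rho$. The function
\[
\psi(u)=\big(1\{|u|\ge\tau(\rho/2)\}-\rho\big)/\sigma(\rho)
\]
is even, and $\psi(G)$ has mean zero and unit variance. Its Hermite expansion therefore starts in degree two. Choose $K$ so that the truncation $\psi_K$ at degree $K$ has $\E\psi_K(G)^2\ge1-\eta$. Then choose $\delta$ with $2C_K\sqrt\delta\le\eta$, and apply Lemma~\ref{lem:tensor}.

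\emph{Construction.} Let $\mathcal F=\bigoplus_{r=2}^K\mathcal I_r[\mathcal V_r]$ and $d=\dim\mathcal F$. If $d=0$ the formula is unsatisfiable, so assume $d\ge1$. Let $\bm F=(f_1,\dots,f_d)$ be an orthonormal basis of $\mathcal F$. Take $n\ge\max\{Cd^2,d^{1/\varepsilon}\}$, polynomial in $d$, with $\rho n$ an integer. Here $C=C(K,\eta)$ is a large constant. Draw independent copies $\bm g_1,\dots,\bm g_n$ of $\bm g$. Write $\bm F_i=\bm F(\bm g_i)$, let $\bar{\bm F}$ be their average, and set
\[
\mathcal H=\big\{\big(\bm a^\top(\bm F_i-\bar{\bm F})\big)_{i=1}^n:\bm a\in\R^d\big\}.
\]
Then $\mathcal H\subseteq\one^\perp$ and $n-p\le d\le n^\varepsilon$.

Write $\tau=\tau(\rho)\ge0$. With probability at least $0.99$,
\begin{gather}
\|\bar{\bm F}\|\le\eta,\qquad\Big\|\frac1n\sum_i\bm F_i\bm F_i^\top-\bm I\Big\|_F\le\eta,\label{eq:gram}\\
\sup_{\|\bm a\|=1}\Big|\frac1n\sum_i(\bm a^\top\bm F_i-\tau)_+-\E(\bm a^\top\bm F-\tau)_+\Big|\le\eta.\label{eq:unif}
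\end{gather}
Indeed, the two norms in~\eqref{eq:gram} have expected squares at most $d/n$ and $9^Kd^2/n$, the latter by the hypercontractive bound $\E f_j^4\le9^K$. By symmetrization and the contraction principle~\cite{LT}, the supremum in~\eqref{eq:unif} has expectation at most $4\E\|n^{-1}\sum_i\pm\bm F_i\|\le4\sqrt{d/n}$, where the signs are independent and uniform. Markov's inequality gives the claim for large $C$. By~\eqref{eq:gram}, the vector of $\mathcal H$ indexed by $\bm a$ has mean square $(1+O(\eta))\|\bm a\|^2$.

\emph{Unsatisfiable formulas.} Lemmas~\ref{lem:tensor} and~\ref{lem:chaos} give $d_W(\bm a^\top\bm F,G)\le\eta$ for every unit vector $\bm a$. Hence, for every $\bm x\in\mathcal X_k$,
\[
\frac1n\sum_ix_i\bm a^\top(\bm F_i-\bar{\bm F})\le\rho\tau+\frac1n\sum_i(\bm a^\top\bm F_i-\tau)_++\eta\le J(\rho)+3\eta,
\]
using~\eqref{eq:unif} and~\eqref{eq:J}. By~\eqref{eq:dual}, $\eff(\bm Z)\le\kappa(\rho)+O(\eta)$.

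\emph{Satisfiable formulas.} Now $\psi_K(\bm u^\top\bm g)$ belongs to $\mathcal F$. It equals $\bm a^\top\bm F$ for some $\bm a$ with $1-\eta\le\|\bm a\|^2\le1$. Put $x_i'=1\{|\bm u^\top\bm g_i|\ge\tau(\rho/2)\}$. Then
\[
\E x_i'=\rho,\qquad\E[x_i'\bm a^\top\bm F_i]=\sigma(\rho)\|\bm a\|^2 .
\]
By Chebyshev's inequality, with probability at least $0.99$ we have $|\one^\top\bm x'-k|\le\eta^2n$ and $n^{-1}\sum_ix_i'\bm a^\top\bm F_i\ge\sigma(\rho)-2\eta$. Centering changes the latter average by at most $\eta$. Changing at most $\eta^2n$ entries of $\bm x'$ to meet the budget changes it by a further $O(\eta)$, by Cauchy--Schwarz. So $\eff(\bm Z)\ge1-O(\eta)$.

\emph{Finite precision.} Using the approximate bases of Lemma~\ref{lem:tensor} and polynomially many bits of each Gaussian sample, we compute rational vectors $\hat{\bm F}_i$ such that $n^{-1}\sum_i\|\hat{\bm F}_i-\bm F_i\|^2\le\eta^2$ with probability at least $0.99$. We center them exactly and use them to define $\mathcal H$. For $\|\bm a\|\le1$, the vector indexed by $\bm a$ moves by at most $\eta$ in root mean square, so both bounds persist.

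For small $\eta$, this is a randomized reduction to the stated problem. Its running time and output size are $2^{\sqrt\ell\,\mathrm{polylog}(\ell)}$, which proves the theorem.
\end{proof}

\section{CONCLUSION}\label{sec:concl}

We have determined how much of the optimal precision can be secured in polynomial time when a fixed fraction $\rho$ of users is treated and the covariates are arbitrary. The answer is $\kappa(\rho)$. It is attained, up to a factor $1-\varepsilon$, by solving a semidefinite program, drawing Gaussian directions, and treating the $k$ users who score highest. The same threshold holds for the maximization of any positive semidefinite form under a cardinality constraint.

Three questions remain. Outside $[\rho_*,1-\rho_*]$, our proof of optimality uses the exponential time hypothesis, and NP-hardness is open. The lower bounds concern fixed $\rho$, so better ratios may be possible when $k/n$ vanishes as $n$ grows. Finally, our analysis needs a large level $T(\varepsilon)$ at moderate budgets, and it would be useful to know the smallest relaxation that suffices.

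\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Lemma~\ref{lem:lc}}

A label cover instance consists of a regular graph $(V,E)$ and, for each edge $e=vw$, maps $\pi_{ev},\pi_{ew}$ from $\{1,\dots,L\}$ to a common finite set. A labeling of the vertices satisfies $e$ if the two labels have the same image. We use the following result of~\cite{GRSW}, stated as in~\cite[Theorem 2.1]{BRS}.

For all $\zeta,\zeta'>0$ there are integers $d=d(\zeta)$ and $L=L(\zeta,\zeta')$ such that it is NP-hard to tell whether some labeling satisfies all edges or every labeling satisfies less than a fraction $\zeta$. This holds for instances with three properties:
\begin{itemize}
\item Every fiber of every map has at most $d$ elements.
\item Two distinct labels at a vertex have the same image on at most a fraction $\zeta'$ of its edges.
\item Every set of $\alpha|V|$ vertices spans at least $\alpha^2|E|/2$ edges.
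\end{itemize}

\begin{proof}
Take $\zeta=\eta^{10}/64$, $\Lambda=16d^2/\eta^4$ and $\zeta'=\eta^2/(4\Lambda^2)$. Define $\mathcal A$ by the equations
\begin{equation}\label{eq:lc}
\sum_{i:\,\pi_{ev}(i)=j}a_v(i)=\sum_{i:\,\pi_{ew}(i)=j}a_w(i)\qquad\text{for all edges }e=vw\text{ and all }j.
\end{equation}
A labeling that satisfies all edges gives the yes case.

Suppose that the no case fails for some element of $\mathcal A$. Let $V_0$ be the set of vertices that satisfy both norm bounds, so $|V_0|\ge\eta|V|$. For $v\in V_0$, let the \emph{long list} consist of the labels with $|a_v(i)|\ge\eta/(4d)$, and the \emph{short list} of those with $|a_v(i)|\ge\eta/2$. Both lists are nonempty, and their sizes are at most $\Lambda$ and $4/\eta^4$.

The set $V_0$ spans at least $\eta^2|E|/2$ edges. By a union bound, at most $\zeta'\Lambda^2|E|=\eta^2|E|/4$ of them have a map that is not injective on the corresponding long list. Consider any other edge $e=vw$ inside $V_0$. Choose $i$ with $|a_v(i)|\ge\eta$, and let $j=\pi_{ev}(i)$. The left side of~\eqref{eq:lc} has absolute value at least $3\eta/4$. On the right side, at most one term belongs to the long list, and the other terms total at most $\eta/4$ in absolute value. So some label in the short list of $w$ has image $j$.

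Label each vertex of $V_0$ independently and uniformly from its short list. Each of these edges is satisfied with probability at least $\eta^8/16$. Hence some labeling satisfies a fraction at least $(\eta^2/4)(\eta^8/16)=\zeta$ of all edges. Thus instances in which every labeling satisfies less than a fraction $\zeta$ give the no case.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tensor}}

We use the following result of Harrow and Montanaro~\cite[Lemmas 6 and 7 and Section 4]{HM}, which builds on the perfectly complete protocol of~\cite{ABDFS}.

For fixed $\delta>0$, a 3-SAT formula with $\ell$ clauses determines a Hermitian operator $0\preceq M\preceq I$ on $\mathbb C^{N_0}\otimes\mathbb C^{N_0}$, with $N_0=2^{\sqrt\ell\,\mathrm{polylog}(\ell)}$. Its entries can be computed to any inverse polynomial accuracy in time $2^{\sqrt\ell\,\mathrm{polylog}(\ell)}$. The maximum of $\langle\bm v\otimes\bm v',M(\bm v\otimes\bm v')\rangle$ over unit vectors is $1$ if the formula is satisfiable, and at most $\delta$ otherwise.

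\begin{proof}
We first pass to a real space and a symmetric witness. Let $\mathcal E$ be the real space of Hermitian operators on $\mathbb C^{N_0}\otimes\mathbb C^{N_0}$, with the trace inner product. Its dimension is $N=N_0^4$. Identify $\mathcal E\otimes\mathcal E$ with the Hermitian operators on four copies of $\mathbb C^{N_0}$. Let $M_{14}$ act as $M$ on the first and fourth copies, and define
\[
\mathcal B(Y)=\tfrac12(M_{14}Y+YM_{14}),\qquad Y\in\mathcal E\otimes\mathcal E .
\]
This map is self-adjoint, and $\langle Y,\mathcal BY\rangle=\tr(M_{14}Y^2)$. So $0\preceq\mathcal B\preceq I$.

If the formula is satisfiable, $M$ fixes a unit vector $\bm v\otimes\bm v'$. The projector $\bm u$ onto this vector is a unit vector of $\mathcal E$, and $\mathcal B(\bm u\otimes\bm u)=\bm u\otimes\bm u$.

If the formula is unsatisfiable, take unit vectors $\bm a,\bm b\in\mathcal E$. The operators $\bm a^2$ and $\bm b^2$ are positive with trace one. The marginal of $\bm a^2\otimes\bm b^2$ on the first and fourth copies is therefore a mixture of pure product states. Hence
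\begin{equation}\label{eq:prod}
\langle\bm a\otimes\bm b,\mathcal B(\bm a\otimes\bm b)\rangle\le\delta .
\end{equation}

Let $\mathcal B_r$ act as $\mathcal B$ on the first two factors of $\mathcal E^{\otimes r}$. Compress it to the symmetric tensors, and let $\mathcal V_r$ be spanned by the eigenvectors of the compression whose eigenvalues exceed a cutoff in $[1-\delta,1-\delta/2]$. There are at most $N^r$ eigenvalues, so from approximate eigenvalues we can choose a cutoff at distance $\Omega(\delta N^{-r})$ from all of them. This gap allows an orthonormal basis to be computed to the stated accuracy.

In the satisfiable case, $\bm u^{\otimes r}$ has eigenvalue $1$ and lies in $\mathcal V_r$. In the unsatisfiable case, let $U\in\mathcal V_r$ be a unit tensor, so that $\langle U,(I-\mathcal B_r)U\rangle\le\delta$. The norm $\|U\|_\flat$ is the maximum of $\langle U,Y\rangle$ over unit tensors $Y=Y'\otimes Y''$ that factor across a split of the $r$ factors into two nonempty groups. Since $U$ is symmetric, we may assume that the first two factors lie in different groups.

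Take singular value decompositions of $Y'$ and $Y''$ that separate these two factors from the rest. They express $\langle Y,\mathcal B_rY\rangle$ as a convex combination of quantities of the form~\eqref{eq:prod}, so it is at most $\delta$. Cauchy--Schwarz for the forms $\mathcal B_r$ and $I-\mathcal B_r$ now gives
\[
\langle U,Y\rangle=\langle U,\mathcal B_rY\rangle+\langle U,(I-\mathcal B_r)Y\rangle\le\sqrt\delta+\sqrt\delta .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:chaos}}

\begin{proof}
This is the standard Malliavin--Stein argument~\cite[Chapter 5]{NP}. Put $\tilde f=\sum_r\mathcal I_r[U_r]/r$. Gaussian integration by parts gives
\[
\E[f\,\omega(f)]=\E\big[\omega'(f)\,\nabla f^\top\nabla\tilde f\big]
\]
for every continuously differentiable $\omega$ with bounded derivative. For a $1$-Lipschitz function $\phi$, Stein's equation $\omega'(y)-y\omega(y)=\phi(y)-\E\phi(G)$ has such a solution with $|\omega'|\le1$. Therefore
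\begin{equation}\label{eq:stein}
d_W(f,G)\le\E\big|1-\nabla f^\top\nabla\tilde f\big| .
\end{equation}

Let $U_r\otimes_jU_{r'}$ denote the contraction of $j$ indices of $U_r$ with $j$ indices of $U_{r'}$. The product formula for Hermite polynomials~\cite[Chapter 2]{NP} gives
\[
\frac1{r'}\nabla\mathcal I_r[U_r]^\top\nabla\mathcal I_{r'}[U_{r'}]=\sum_{j=1}^{\min(r,r')}c_{r,r',j}\,\mathcal I_{r+r'-2j}\big[\mathrm{sym}(U_r\otimes_jU_{r'})\big].
\]
Here $\mathrm{sym}$ is symmetrization, the coefficients depend only on $r,r',j$, and $c_{r,r,r}=1$. The terms with $j=r=r'$ add up to $\sum_r\|U_r\|^2=1$.

In every other term, $j<r$ or $j<r'$. Suppose $j<r$, the other case being the same. The contraction is then the product of a matrix with operator norm at most $\|U_r\|_\flat$ and a matrix with Frobenius norm $\|U_{r'}\|\le1$. Symmetrization does not increase the norm, and the maps $\mathcal I$ are isometries. So this term has $L^2$ norm at most $|c_{r,r',j}|\,\|U_r\|_\flat$. There are at most $K^3$ terms, and~\eqref{eq:stein} completes the proof.
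\end{proof}

\end{document}
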